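# When the Staircase Goes Up: One-Step Feature Learning with Several Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

After one gradient step of size $n^\alpha$, a two-layer network with one output acquires polynomial features one degree at a time, and its error falls in a staircase as $\alpha$ grows. We ask what happens when $r$ tasks share the hidden layer, each with its own step size. The answer is governed by the polynomial equations that the initial readout weights satisfy. For generic step sizes, the learned features are Gaussian smoothings of the standard monomials of these equations. For equal step sizes, they solve an associated system of partial differential equations. We find the number, sizes and singular subspaces of the spikes of the feature matrix, and the limiting training and test errors for every $\alpha\in(0,\frac12)^r$. With several tasks, a larger step can erase a feature. For activations with no vanishing Hermite coefficients, the test error is monotone for all targets exactly when the equations have a single initial ideal. Gaussian readouts have this property, while random signs and unit-norm readouts do not.

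## 1 Introduction

A random features model whose width, sample size and input dimension are proportional learns only the linear part of its target [MM22, HL23]. One large gradient step on the first layer removes this limitation [BES+22]. Moniri, Lee, Hassani and Dobriban [MLHD23] described how this happens. For a step size $n^\alpha$, a spike carrying a polynomial of degree $\ell$ enters the spectrum of the feature matrix when $\alpha$ passes $\frac{\ell-1}{2\ell}$. As a function of $\alpha$, the error is a descending staircase.

The right factor of their $\ell$-th spike is $\mathbf a^{\circ\ell}$, the entrywise power of the initial readout vector. Their picture relies on these powers being linearly independent. In a network with $r$ outputs, each neuron has a readout vector $u\in\mathbb R^r$, and the powers become monomials in $u$. Common initializations satisfy equations such as $u_s^2=1$ or $\|u\|^2=1$. Different features must then compete for the same direction in neuron space. This raises two questions.

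> *Which polynomial features does a shared hidden layer learn from several tasks, and which features win when they compete? Does the staircase still descend?*

**Main Contributions.** We give task $s$ the step size $N^{\alpha_s}$, where $N$ is the width. The readout law is arbitrary, subject to having finite moments.

- We expand the trained feature matrix in operator norm for every centered Lipschitz activation with a linear component (Theorem 3.1). Even for one task, the most recent expansion [YMS26] requires a truncated activation when the inputs are isotropic.

- We identify the space of learned polynomials and the order of every spike (Theorem 3.3). Both depend on the readout law only through the equations of its support.

- We compute the limiting training and test errors for all $\alpha\in(0,\frac12)^r$ (Theorem 4.1). For $r=1$, this includes all degrees, as well as the boundary exponents left open in [MLHD23].

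- We characterize when larger steps never hurt (Theorem 4.3). We also show that unrelated tasks help one another under Gaussian readouts, whereas under random signs the task with the largest step takes the only square feature (Section 5).

### 1.1 Related Works

**Feature learning in one step.** The regime $\alpha=\frac12$ is studied for one output in [CPD+24, DPC+24]. The latter shows that a readout taking more distinct values gives a more expressive network. The weight matrix after two steps is analyzed in [MH26], and subspace recovery from many tasks in [CHS+23].

Gradient noise increases the norms of the neurons [CPD+24]. Young, Montúfar and Sonthalia [YMS26] showed that this adds lower-degree terms to the monomial spikes of [MLHD23]. Our smoothing operator $\mathcal T$ is an explicit form of their correction, and our Appendix B is close in spirit to their Wick expansion. They allow anisotropic inputs, treat one output with a sign readout, and bound the rank of the perturbation from above.

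**Flat limits and algebraic statistics.** The space defined in Section 3 is a weighted version of the least interpolation space of de Boor and Ron [dBR90]. Related spaces and Hilbert functions govern nearly flat kernel matrices [BU19, UB24, DB24] and kernel approximation on varieties [AP21]. Standard monomials describe identifiable models in experimental design [PW96], and the Gröbner fan is due to [MR88]. This algebra is classical. Our contribution is to show that it determines what a gradient step learns, and to derive the resulting errors.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean, operator and $L^2$ norms. The letter $Z$ denotes a standard Gaussian scalar or vector, and $H_m$ is the probabilists' Hermite polynomial. For $k\in\mathbb N_0^r$ we use the multi-index notation $u^k$, $|k|$ and $k!$.

### 2.1 Problem Setting

Fix $r,r_\star\ge1$, and let $B_\star\in\mathbb R^{d\times r_\star}$ have orthonormal columns. A first sample $(X,Y)$ consists of $n$ independent copies of $(x,y)$, where
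$$x\sim\mathsf N(0,I_d),\qquad z=B_\star^\top x,\qquad y=f_\star(z)+\varepsilon\in\mathbb R^r,$$
and $\varepsilon\sim \mathsf N(0,\sigma_\varepsilon^2I_r)$ is independent noise. The network is
$$f_W(x)=\frac1N\sum_{j=1}^Nu_j\,\sigma(w_j^\top x)\in\mathbb R^r .$$
The rows $w_j^0$ of $W_0$ are uniform on the unit sphere, and the readouts $u_j$ have law $\mu$. All are independent of each other and of the data. We take one step,
$$W=W_0+\sum_{s=1}^rN^{\alpha_s}G_s,\qquad G_s=-\sqrt N\,\nabla_W\Big[\frac1{2n}\sum_{i=1}^n\big(y_{is}-f_{W,s}(x_i)\big)^2\Big]_{W=W_0}.$$
This is a gradient step on a weighted sum of the task losses. For $r=1$ and $\mu=\mathsf N(0,1)$, it is the update of [MLHD23].

We then draw a fresh sample $(\tilde x_i,\tilde y_i)_{i\le n}$ with a scalar label $\tilde y=h(z)+\tilde\varepsilon$, where $\tilde\varepsilon\sim\mathsf N(0,\sigma_\varepsilon^2)$ is independent noise. The *target* $h$ may be one of the $r$ tasks or a new task. Put $F=\sigma(\tilde XW^\top)$ and $F_0=\sigma(\tilde XW_0^\top)$. For fixed $\lambda>0$, define
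$$\mathcal L_{\rm tr}(F)=\min_a\ \frac1n\sum_i\big(\tilde y_i-(Fa)_i\big)^2+\lambda\|a\|^2,\qquad \mathcal L_{\rm te}(F)=\mathbb E_{x,\tilde y}\big(\tilde y-\hat a^\top\sigma(Wx)\big)^2,$$
where $\hat a$ is the minimizer.

### 2.2 Conditions

The following conditions hold throughout.

**Condition 2.1.** We have $d/n\to\phi\in(0,\infty)$ and $d/N\to\psi\in(0,\infty)$. The vector $\alpha\in(0,\frac12)^r$ is fixed.

**Condition 2.2.** The activation $\sigma=\sum_{m\ge0}c_mH_m$ is Lipschitz, with $c_0=0$ and $c_1\ne0$. We write $c_{>1}^2=\sum_{m\ge2}m!\,c_m^2$.

**Condition 2.3.** The teacher $f_\star$ is Lipschitz, $\mathbb Ey=0$, and $\Sigma_y=\mathbb Eyy^\top$ is invertible. The target satisfies $\mathbb Eh(z)^4<\infty$. The law $\mu$ has finite moments of all orders. None of these objects depends on $n$.

## 3 Analysis of the Feature Matrix

The step finds $r$ directions, which define coordinates $\theta\in\mathbb R^r$:
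$$B=\frac{c_1}nX^\top Y,\qquad \theta=B^\top x .$$
Give the $s$-th variable the *weight* $\omega_s=1-2\alpha_s$, so that a larger step means a smaller weight. A monomial with exponent $k$ has weight $\omega\cdot k$. Define
$$\gamma_k=c_{|k|}\frac{|k|!}{k!},\qquad V=\phi\operatorname{Var}(\sigma'(Z))\,\Sigma_y,\qquad \mathcal Tp(\theta)=\mathbb E_Z\,p(\theta+V^{1/2}Z).$$
Let $V_n$ and $\mathcal T_n$ be the same objects with $d/n$ in place of $\phi$. The operator $\mathcal T$ preserves the top-degree part of a polynomial, so it is injective.

**Theorem 3.1 (Expansion of the features).** *We have*
$$\sigma(w_j^\top x)=\sigma(w_j^{0\top}x)+\sum_{k:\ \omega\cdot k\le1}\gamma_k\,N^{-\omega\cdot k/2}\,u_j^k\;\mathcal T_n\theta^k+e_j(x),\tag{1}$$
*where both $\|\mathbb E_x\,e(x)e(x)^\top\|$ and $\|\frac1n\sum_ie(\tilde x_i)e(\tilde x_i)^\top\|$ tend to zero in probability.*

**Proof Idea.** We subtract from each neuron its initial value and a function of $\theta$ that accounts for the gradient noise. Low Hermite degrees of the remainder are controlled by the Schur product inequality. At high degrees, different neurons are nearly orthogonal. See Appendix B.

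The vectors $(u_j^k)_{j\le N}$ in (1) may be linearly dependent. To describe what survives, let $\mathcal P$ be the span of the monomials with $\gamma_k\ne0$, and let $\mathcal P_\tau$ be its part of weight exactly $\tau$. Define
$$I=\{q\in\mathcal P:\ q=0\text{ on }\operatorname{supp}\mu\}.$$
Write $\operatorname{in}_\omega q$ for the sum of the terms of largest weight in $q$. Let $I_\tau$ be the linear space consisting of zero and all $\operatorname{in}_\omega q$ of weight $\tau$ with $q\in I$. Finally, set
$$L_\tau=\Big\{p\in\mathcal P_\tau:\ \sum_k\frac{p_kq_k}{\gamma_k}=0\ \text{ for all }q\in I_\tau\Big\},\qquad L(\alpha)=\bigoplus_{\tau<1}L_\tau .\tag{2}$$
Here $p_k,q_k$ are coefficients, and we regard $p$ as a polynomial in $\theta$. We call $\mathcal TL(\alpha)$ the *learned space*.

There is a convenient basis. Let $\mathcal E_{\le\tau}$ and $\mathcal E_{<\tau}$ be the subspaces of $L^2(\mu)$ spanned by the monomials in $\mathcal P$ of weight $\le\tau$ and $<\tau$. For each $\tau\le1$, choose an orthonormal basis of $\mathcal E_{\le\tau}\ominus\mathcal E_{<\tau}$. List all these functions as $v_1,\dots,v_K$, with weights $\tau_1\le\dots\le\tau_K$, and put
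$$p_l(\theta)=\sum_{\omega\cdot k=\tau_l}\gamma_k\,\langle u^k,v_l\rangle_{L^2(\mu)}\,\theta^k .$$

**Lemma 3.2.** *For $\tau\le1$, the polynomials $p_l$ with $\tau_l=\tau$ form a basis of $L_\tau$.*

By a *spike* we mean a singular value of order larger than $\sqrt n$.

**Theorem 3.3 (Spikes).** *Let $K_0=\dim L(\alpha)$. For $l\le K_0$, the $l$-th singular value of $F$ is $\Theta_{\mathbb P}(n^{1-\tau_l/2})$. All other singular values are $O_{\mathbb P}(\sqrt n)$.*

*Moreover, fix $\tau<1$ and let $L_{\le\tau}=\bigoplus_{\tau'\le\tau}L_{\tau'}$. The principal angles between the span of the top $\dim L_{\le\tau}$ left singular vectors of $F$ and*
$$\big\{\big(\mathcal Tp(B^\top\tilde x_i)\big)_{i\le n}:\ p\in L_{\le\tau}\big\}$$
*tend to zero in probability.*

**Proof Idea.** In the basis $v_l$, the sum in (1) is a diagonal matrix of scales between two well-conditioned matrices. See Appendix C.

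For the rest of this section, suppose that $c_m\ne0$ for all $m\ge1$. An example is the centered version of $\max(x-b,0)$ with $b$ transcendental, since then $c_m$ is a nonzero multiple of $H_{m-2}(b)$ for $m\ge2$. Now $I$ is the vanishing ideal of $\operatorname{supp}\mu\cup\{0\}$, and (2) simplifies in two cases.

**Generic step sizes.** Call $\alpha$ *generic* if $1,\omega_1,\dots,\omega_r$ are linearly independent over $\mathbb Q$. Distinct monomials then have distinct weights. The monomials $\operatorname{in}_\omega q$, $q\in I$, span the *initial ideal* $\operatorname{in}_\omega I$, and the monomials outside it are called *standard*. Thus
$$L(\alpha)=\operatorname{span}\{\theta^k:\ u^k\text{ is standard},\ 0<\omega\cdot k<1\}.\tag{3}$$
The phase diagram has two kinds of walls. Features appear on the hyperplanes $\omega\cdot k=1$, which generalize the thresholds $\frac{\ell-1}{2\ell}$. Features are *exchanged* where $\operatorname{in}_\omega I$ changes, that is, on the walls of the Gröbner fan of $I$.

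**Equal step sizes.** Let all $\alpha_s$ equal one number in $(\frac{\ell-1}{2\ell},\frac\ell{2\ell+2})$. On forms of degree $m$, the pairing in (2) is $q(\partial)p/(m!\,c_m)$. The forms $\operatorname{in}_\omega q$ are closed under multiplication by monomials, so
$$L(\alpha)=\{p:\ \deg p\le\ell,\ \ p(0)=0,\ \ (\operatorname{in}_\omega q)(\partial)\,p=0\text{ for all }q\in I\}.$$
The number of spikes is the affine Hilbert function of $\operatorname{supp}\mu\cup\{0\}$ at $\ell$, minus one. For $r,\ell\ge2$ we obtain the following examples, with $p(0)=0$ and $\deg p\le\ell$ understood.

| Readout law | $L(\alpha)$ | Number of spikes |
|---|---|---|
| Gaussian | all polynomials | $\binom{r+\ell}r-1$ |
| Uniform on the sphere | polynomials with constant Laplacian | $\binom{r+\ell}r-\binom{r+\ell-2}r$ |
| Gaussian on one random coordinate | sums of univariate polynomials | $r\ell$ |
| Uniform on $\{\pm1\}^r$ | span of multilinear polynomials and $\sum_s\theta_s^2$ | $\sum_{m=0}^\ell\binom rm$ |

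In the first three rows, $I$ is $0$, $(\|u\|^2-1)\cdot(u_1,\dots,u_r)$ and $(u_su_t:s\ne t)$. The last row follows from Lemma 3.2, with the characters of the cube as the $v_l$.

## 4 Learning Polynomials from Several Tasks

### 4.1 Analysis of Training and Test Errors

Let $C_\star=\mathbb E[zy^\top]$. In the limit, the joint law of $(z,\theta)$ is given by
$$\theta=c_1\big(C_\star^\top z+\sqrt\phi\,\Sigma_y^{1/2}z'\big),\tag{4}$$
with $z'\sim\mathsf N(0,I_r)$ independent of $(z,\tilde\varepsilon)$. Norms and projections in this section refer to this law. Let $\Pi_1$ be the orthogonal projection onto linear functions of $(z,z')$.

Let $\rho$ be the limiting spectral law of $c_1^2W_0W_0^\top+c_{>1}^2I_N$, a shifted and scaled Marchenko–Pastur law. For $\kappa>0$, define
$$g(\kappa)=\int\frac{\rho(dt)}{t+\kappa},\qquad \zeta(\kappa)=1-\frac{1-(c_{>1}^2+\kappa)g(\kappa)}\psi,$$
$$Q_\kappa(f)=\zeta(\kappa)\|\Pi_1f\|^2+\|f-\Pi_1f\|^2.$$
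The function $\zeta$ is the limiting average of $\frac{c_{>1}^2+\kappa}{t+c_{>1}^2+\kappa}$ over the eigenvalues $t$ of $c_1^2W_0^\top W_0$. Hence $\zeta>0$ and $\zeta-\kappa\zeta'>0$. The effective regularization $\kappa(\lambda)$ is the unique positive root of
$$\frac\lambda\kappa+\frac\phi\psi\int\frac{t\,\rho(dt)}{t+\kappa}=1 .$$

Features of weight exactly one are learned only in part. To include them, put
$$D=\operatorname{diag}(\mathbf 1\{\tau_l=1\}),\qquad \bar v=\Big(\int v_l\,d\mu\Big)_{l\le K},\qquad \chi=\frac{2c_2^2}\psi,\qquad \Gamma=gI_K-\frac{\chi g^2}{1+\chi g}\bar v\bar v^\top .$$
The matrix $\Gamma=\Gamma(\kappa)$ is positive definite because $\|\bar v\|\le1$.

**Theorem 4.1 (Limiting errors).** *For any $\alpha\in(0,\frac12)^r$, let*
$$M(\kappa)=\min_{b\in\mathbb R^K}\Big\{Q_\kappa\Big(\tilde y-\sum_lb_l\,\mathcal Tp_l(\theta)\Big)+b^\top D\,\Gamma(\kappa)^{-1}D\,b\Big\}.\tag{5}$$
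*Then, at $\kappa=\kappa(\lambda)$,*
$$\mathcal L_{\rm tr}(F)\to_P\frac\lambda\kappa M(\kappa),\qquad \mathcal L_{\rm te}(F)\to_P\kappa'(\lambda)\big(M(\kappa)-\kappa M'(\kappa)\big).$$

**Proof Idea.** After a change of variables, the ridge problem depends continuously on the inverse spike sizes, uniformly in $n$. We may therefore make the spikes large but bounded. A deterministic equivalent then reduces both errors to a population problem. See Appendix D.

Taking $\mu=\delta_0$ gives the errors of $F_0$. Away from the thresholds, the improvement is a projection.

**Corollary 4.2.** *Suppose that $D=0$ and that the learned space is invariant under $\Pi_1$, as it is whenever it contains $\theta_1,\dots,\theta_r$. Let $\Pi$ be the orthogonal projection onto it. Then*
$$\mathcal L_{\rm te}(F_0)-\mathcal L_{\rm te}(F)\to_P\kappa'(\lambda)\Big[(\zeta-\kappa\zeta')\,\|\Pi\,\Pi_1\tilde y\|^2+\|\Pi(\tilde y-\Pi_1\tilde y)\|^2\Big].$$

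Indeed, $\Pi$ commutes with $\Pi_1$, so the best polynomial in (5) is $\Pi\tilde y$ for every $\kappa$.

### 4.2 Staircase Property

We say that *the staircase descends* if, for every target $h$ and all generic $\alpha\le\alpha'$ (coordinatewise), the limiting test error at $\alpha'$ is at most that at $\alpha$.

**Theorem 4.3.** *Suppose that $c_m\ne0$ for all $m\ge1$ and that $C_\star$ has rank $r$. The staircase descends if and only if $\operatorname{in}_\omega I$ is the same for all generic $\alpha$.*

*In particular, it always descends when $r=1$. For $r\ge2$:*

1. *If the readout entries are i.i.d., it descends if and only if their law has infinite support or an atom at zero.*
2. *If $\mu$ is uniform on the sphere, it does not descend.*

**Proof Idea.** Initial ideals depend only on the direction of $\omega$. We can therefore move between any two of them while increasing every step size. A monomial that ceases to be standard is lost, and some target needs it. See Appendix E.

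## 5 An Example with Unrelated Tasks

The loss of a feature can also affect the training tasks themselves. Let $r_\star=r$ and $y_s=\sigma_\star(z_s)+\varepsilon_s$, where $\sigma_\star=\sum_{m\ge1}c_{\star,m}H_m$ and $c_{\star,1}c_{\star,2}\ne0$. The tasks are independent, and we take the first as the target. Let $\alpha\in(\frac14,\frac13)^r$. We assume only that $c_1c_2\ne0$, which allows the centered ReLU. Put
$$S^2=c_{\star,1}^2+\phi\,\mathbb Ey_1^2,\qquad \nu=1+\frac{\phi\,\mathbb Ey_1^2\operatorname{Var}(\sigma'(Z))}{c_1^2S^2}.$$

Here the monomials of degrees one and two have weight below one, and those of higher degree have weight above one. For Gaussian readouts, $L(\alpha)$ contains all linear and quadratic monomials. For sign readouts, Lemma 3.2 gives
$$L(\alpha)=\operatorname{span}\Big\{\theta_s,\ \ \theta_s\theta_t\ (s\ne t),\ \ \sum_{s\in A}\theta_s^2\Big\},\qquad A=\operatorname*{argmax}_s\alpha_s .$$

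By (4), the $\theta_s$ are independent $\mathsf N(0,c_1^2S^2)$. The feature $\mathcal T\theta_s^2$ is proportional to $q_s=H_2(\theta_s/(c_1S))+\nu$, and
$$\langle q_s,q_t\rangle=2\cdot\mathbf 1\{s=t\}+\nu^2,\qquad \langle\tilde y,q_s\rangle=\frac{2c_{\star,2}c_{\star,1}^2}{S^2}\,\mathbf 1\{s=1\}.$$
The products $\theta_s\theta_t$ are orthogonal to $\tilde y$ and to the other features. By Corollary 4.2, the quadratic features lower the test error by $4\kappa'(\lambda)c_{\star,2}^2c_{\star,1}^4S^{-4}$ times the following factor.

| Training | Factor |
|---|---|
| Task 1 alone, either readout | $1/(2+\nu^2)$ |
| $r$ tasks, Gaussian readouts | $\frac12\big(1-\frac{\nu^2}{2+r\nu^2}\big)$ |
| $r$ tasks, sign readouts, equal steps | $1/(2r+r^2\nu^2)$ |
| $r$ tasks, sign readouts, some $\alpha_s>\alpha_1$ | $0$ |

The factor $\frac13$ in [MLHD23] is the first row at $\nu=1$, that is, without the variance correction.

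With Gaussian readouts, unrelated tasks help, because their squares can cancel the constant term of $q_1$. With sign readouts, all tasks share one square feature. Raising another task's exponent above $\alpha_1$ removes the entire quadratic gain of task 1, although its own data and step size are unchanged.

## 6 Conclusion

The equations satisfied by the initial readout determine which polynomials one gradient step learns. Those polynomials in turn determine the limiting errors. With one task, monomials can be ordered by weight in only one way, so features accumulate. With several tasks, the step sizes choose the order, and changing the order can exchange features.

**Future Work.** We have treated a fixed number of tasks, isotropic Gaussian inputs and exponents below $\frac12$. We have also not determined when a feature of weight exactly one produces an outlier at scale $\sqrt n$, although Theorem 4.1 gives its effect on the errors.

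## Appendix A: Basic Lemmas

We write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if for every $\epsilon>0$ the probability of $|\xi|>n^\epsilon a_n$ decays faster than any power of $n$. These bounds are uniform over samples and neurons. Constants $c,C>0$ may change from line to line.

We use the standard bounds $\|W_0\|,\|B\|,\|u_j\|,\|y_i\|\prec1$ and $\|X\|\prec\sqrt n$, as well as $w_j^{0\top}w_{j'}^0\prec n^{-1/2}$ for $j\ne j'$. We also use four standard facts.

**(F1) Hermite decomposition.** For each $m$ there is a linear map $\mathcal I_m$ from symmetric $m$-tensors to $L^2$ such that $\mathcal I_m(w^{\otimes m})=H_m(w^\top x)$ for unit $w$. It is $\sqrt{m!}$ times an isometry, and different $m$ have orthogonal ranges. Taking a conditional expectation given an orthogonal projection $Px$ replaces $w^{\otimes m}$ by $(Pw)^{\otimes m}$.

**(F2) Schur's inequality.** If $A$ has rows $a_j$, the matrix with rows $a_j\otimes b_j$ has norm at most $\|A\|\max_j\|b_j\|$. Together with (F1), this gives $\|\mathbb E_xf(W_0x)f(W_0x)^\top\|\le\|W_0\|^2\,\mathbb Ef(Z)^2$ for every centered $f$.

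**(F3) Independent rows.** If an $n\times N$ matrix $A$ has i.i.d. rows with second moment matrix $\Sigma$ and squared norm $\prec L$, then $\|A\|^2\prec n\|\Sigma\|+L$. This is the matrix Chernoff bound [Tro12] applied after truncating the rows, which can only decrease $\Sigma$.

**(F4) Untrained features.** With probability tending to one, $\|W_0\|\le C$. Then $\sigma(W_0x)$ is a centered, $C$-Lipschitz function of a Gaussian vector. It is sub-Gaussian, so a net argument gives $\|F_0\|\le C\sqrt n$ with probability tending to one.

## Appendix B: Proof of Theorem 3.1

Let $t_j=(N^{-\omega_s/2}u_{js})_{s\le r}$ and $\delta=N^{-\min_s\omega_s/2}$. Then $\|t_j\|\prec\delta$ and $\delta\ge N^{-1/2}$.

**Lemma B.1.** *We have $w_j=w_j^0+Bt_j+\Delta_j$, where the matrix $\Delta$ with rows $\Delta_j$ satisfies*
$$\|\Delta\|\prec\delta,\qquad \Delta_j^\top w_j^0\prec\delta n^{-1/2},\qquad \|\Delta_j\|^2-t_j^\top V_nt_j\prec\delta n^{-1/2}.$$

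*Proof.* The function $\sigma'_\perp=\sigma'-c_1$ is bounded and centered. Computing the gradient gives $\Delta_j=\sum_st_{js}(\xi_{js}-\xi'_{js})$, where
$$\xi_{js}=\frac1n\sum_iy_{is}\,\sigma'_\perp(w_j^{0\top}x_i)\,x_i,\qquad \xi'_{js}=\frac1n\sum_if_{W_0,s}(x_i)\,\sigma'(w_j^{0\top}x_i)\,x_i .$$

The function $f_{W_0,s}$ is centered and has Lipschitz constant $\prec n^{-1/2}$. Hence $f_{W_0,s}(x_i)\prec n^{-1/2}$ and $\|\xi'_{js}\|\prec n^{-1/2}$. By (F2) and (F3), $\|\sigma'_\perp(XW_0^\top)\|\prec\sqrt n$. The matrices with rows $(\xi_{js})_j$ and $(\xi'_{js})_j$ therefore have norm $\prec1$, which proves the first bound.

Fix $j$ and condition on $w=w_j^0$. Let $y'$ be the label computed from $x-(w^\top x)w$, with the same noise. It is independent of $w^\top x$. Also $\|y-y'\|_{L^4}\le C\|B_\star^\top w\|\prec n^{-1/2}$. Replace $y$ by $y'$, and use $\mathbb Ey=0$ and $\mathbb E\sigma'_\perp(Z)=0$. This gives
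$$\big\|\mathbb E[y_s\sigma'_\perp(w^\top x)x]\big\|\prec n^{-1/2},\qquad \mathbb E[yy^\top\sigma'_\perp(w^\top x)^2]=\operatorname{Var}(\sigma'(Z))\,\Sigma_y+O_\prec(n^{-1/2}).$$

Let $P$ project onto the span of $w$ and the columns of $B_\star$. The vector $P\xi_{js}$ is an i.i.d. average in bounded dimension, and its summands have bounded moments of every order. Thus $\|P\xi_{js}\|\prec n^{-1/2}$, which proves the second bound.

Given $(Px_i,y_i)_{i\le n}$, the matrix with columns $(I_d-P)\xi_{js}$, $s\le r$, has $d-O(1)$ i.i.d. centered Gaussian rows in an orthonormal basis of $\ker P$. Their covariance is $n^{-2}\sum_iy_iy_i^\top\sigma'_\perp(w^\top x_i)^2$. Concentration gives $\xi_{js}^\top\xi_{js'}=(V_n)_{ss'}+O_\prec(n^{-1/2})$, and the third bound follows. ∎

**Step 1: a comparison function.** Define
$$\beta_j=Bt_j,\qquad \rho_j^2=1+t_j^\top V_nt_j+\|\beta_j\|^2,\qquad \Phi_j(x)=\mathbb E_Z\,\sigma\Big(\beta_j^\top x+\sqrt{1+t_j^\top V_nt_j}\;Z\Big).$$
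By Lemma B.1,
$$\|w_j\|^2-\rho_j^2=2(w_j^0+\Delta_j)^\top Bt_j+O_\prec(\delta n^{-1/2}).$$
The matrix $(W_0+\Delta)B$ has $r$ columns, each of norm $\prec1$. Therefore
$$\sum_j\big(\|w_j\|^2-\rho_j^2\big)^2\prec\delta^2.\tag{6}$$
Let $e_j^0(x)=\sigma(w_j^\top x)-\sigma(w_j^{0\top}x)-\Phi_j(x)$. We show that the map $a\mapsto\sum_ja_je_j^0$, from $\mathbb R^N$ to $L^2$, has norm $\prec\delta$. Fix an integer $m_0$ with $N\delta^{m_0}\le\delta^2$.

**Step 2: degrees at most $m_0$.** Put $C_m(v)=v^{-m/2}\,\mathbb E[\sigma(\sqrt vZ)H_m(Z)]/m!$. This function is Lipschitz near $1$, and $C_m(1)=c_m$. By (F1), the degree-$m$ part of $e_j^0$ is the image under $\mathcal I_m$ of
$$C_m(\|w_j\|^2)\,w_j^{\otimes m}-c_m(w_j^0)^{\otimes m}-C_m(\rho_j^2)\,\beta_j^{\otimes m}.$$
For $m=0$, the required bound follows from (6) and $c_0=0$. For $1\le m\le m_0$, write this tensor as
$$C_m(\|w_j\|^2)\big[w_j^{\otimes m}-(w_j^0)^{\otimes m}-\beta_j^{\otimes m}\big]+\big[C_m(\|w_j\|^2)-c_m\big](w_j^0)^{\otimes m}+\big[C_m(\|w_j\|^2)-C_m(\rho_j^2)\big]\beta_j^{\otimes m}.$$
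Regard each of the three terms as row $j$ of a matrix. The second matrix has norm $\prec\delta$ by (F2). The third has Frobenius norm $\prec\delta$ by (6).

In the first, expand $w_j=w_j^0+\beta_j+\Delta_j$. Each remaining product contains either a factor $\Delta_j$, or both a factor $w_j^0$ and a factor $\beta_j$. Apply (F2) with $A=\Delta$ in the former case and with $A=W_0$ in the latter. Since $\|\beta_j\|\prec\delta$, both cases give a norm $\prec\delta$.

**Step 3: degrees above $m_0$.** Consider the parts of degree above $m_0$ of the functions $\sigma(w_j^\top x)-\sigma(w_j^{0\top}x)$. Each has norm $\prec\delta$, because $\sigma$ is Lipschitz. For $j\ne j'$, all cosines between $\{w_j,w_j^0\}$ and $\{w_{j'},w_{j'}^0\}$ are $\prec\delta$. By (F1), the corresponding inner products are $\prec\delta^{m_0}$. The Gram matrix of these parts thus has norm $\prec\delta^2+N\delta^{m_0}\le2\delta^2$.

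By (F1) again, the part of $\Phi_j$ of degree above $m_0$ has norm $\prec(\|\beta_j\|/\rho_j)^{m_0}\prec\delta^{m_0}$. The sum of the squares of these norms is $\prec\delta^2$. This proves $\|\mathbb E_xe^0e^{0\top}\|\prec\delta^2$.

The Lipschitz property and $c_0=0$ also give $e_j^0(\tilde x_i)\prec\delta$. Applying (F3) conditionally on the first stage yields $\|\frac1n\sum_ie^0(\tilde x_i)e^0(\tilde x_i)^\top\|\prec\delta^2$.

**Step 4: Taylor expansion.** The function $\bar\sigma(v)=\mathbb E\sigma(v+Z)$ has bounded derivatives of all positive orders. Its Taylor coefficients at zero are the $c_m$. Since $\Phi_j(x)=\mathbb E_Z\,\bar\sigma\big(t_j^\top(\theta+V_n^{1/2}Z)\big)$, we get
$$\Phi_j(x)=\sum_{|k|\le m_0}\gamma_k\,t_j^k\,\mathcal T_n\theta^k+O\big(\|t_j\|^{m_0+1}(1+\|\theta\|)^{m_0+1}\big).$$
Here $t_j^k=N^{-\omega\cdot k/2}u_j^k$, and the sum includes all $k$ with $\omega\cdot k\le1$.

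Let $e^1_j$ collect the remainder and the finitely many terms with $\omega\cdot k>1$. For some $c>0$, with probability tending to one,
$$\|e^1(x)\|\le n^{-c}(1+\|\theta\|)^{m_0+1}\quad\text{for all }x.$$
Its population and empirical second moments therefore vanish. Taking $e=e^0+e^1$ completes the proof. ∎

## Appendix C: Proofs of Lemma 3.2 and Theorem 3.3

**Proof of Lemma 3.2.** Map $q\in\mathcal P_\tau$ to its projection onto $\mathcal E_{\le\tau}\ominus\mathcal E_{<\tau}$. This map is onto. A polynomial lies in its kernel exactly when it agrees on $\operatorname{supp}\mu$ with an element of $\mathcal P$ of smaller weight. Hence the kernel is $I_\tau$.

With respect to the nondegenerate pairing in (2), the transpose of this map is $v\mapsto\sum_{\omega\cdot k=\tau}\gamma_k\langle u^k,v\rangle\theta^k$. The transpose is therefore injective, and its image is the annihilator $L_\tau$ of $I_\tau$. ∎

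**Proof of Theorem 3.3.** For each monomial in (1) with $\gamma_k\neq0$, we have $u_j^k=\sum_l\langle u^k,v_l\rangle v_l(u_j)$ almost surely. The coefficient $\langle u^k,v_l\rangle$ vanishes when $\omega\cdot k<\tau_l$. Define
$$U_{jl}=\frac{v_l(u_j)}{\sqrt N},\qquad D_n=\operatorname{diag}\big(N^{(\tau_l-1)/2}\big),$$
$$P_{n,l}(\theta)=\sum_{\tau_l\le\omega\cdot k\le1}\gamma_k\,N^{(\tau_l-\omega\cdot k)/2}\langle u^k,v_l\rangle\,\mathcal T_n\theta^k .$$
Then (1) becomes
$$\sigma(Wx)=\sigma(W_0x)+UD_n^{-1}P_n(\theta)+e(x).\tag{7}$$
We have $U^\top U\to_PI_K$ and $D_n\to D$, and $P_{n,l}\to\mathcal Tp_l$ coefficientwise.

By the law of large numbers, $B_\star^\top B\to_Pc_1C_\star$. The part of $X$ orthogonal to $B_\star$ is independent of $Y$, so $B^\top(I_d-B_\star B_\star^\top)B\to_Pc_1^2\phi\Sigma_y$. This proves (4) and shows that the limiting covariance of $\theta$ is invertible.

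Let $\mathbf P$ have rows $P_n(B^\top\tilde x_i)$. The polynomials $\mathcal Tp_l$ are linearly independent, so $\mathbf P^\top\mathbf P/n$ converges in probability to a positive definite matrix. The $l$-th singular value of $\mathbf PD_n^{-1}U^\top$ is therefore $\Theta_{\mathbb P}(n^{1-\tau_l/2})$. By (7) and (F4), this matrix differs from $F$ by $O_{\mathbb P}(\sqrt n)$. Weyl's inequality gives the claims about singular values.

For the last claim, keep only the indices with $\tau_l\le\tau$, and let $\tau^*$ be the largest such weight. The resulting matrix has smallest nonzero singular value $\Theta_{\mathbb P}(n^{1-\tau^*/2})$, and it differs from $F$ by $o_{\mathbb P}(n^{1-\tau^*/2})$. Wedin's $\sin\Theta$ theorem and the convergence $P_{n,l}\to\mathcal Tp_l$ finish the proof. ∎

## Appendix D: Proof of Theorem 4.1

The next lemma is of a familiar type [HMRT22]. We prove it because we need uncentered features and a misspecified target. The proof combines a leave-one-out argument [BZ08], a resolvent that includes the label [DPC+24], and perturbation by the test error [HL23, MLHD23].

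**Lemma D.1.** *Let $\xi_i=(f_i,\tilde y_i)\in\mathbb R^{N+1}$, $i\le n$, be i.i.d. Suppose that $\mathbb E(v^\top\xi)^4\le C\|v\|^4$ for all $v$, and that $\sup_{\|A\|\le1}\operatorname{Var}(\xi^\top A\xi)=o(n^2)$. Put $\Sigma=\mathbb Eff^\top$ and*
$$M_n(\kappa)=\min_a\ \mathbb E(\tilde y-a^\top f)^2+\kappa\|a\|^2 .$$
*Let $\kappa_n>0$ solve $\lambda/\kappa+\frac1n\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}=1$. Then ridge regression on these features satisfies*
$$\mathcal L_{\rm tr}=\frac\lambda{\kappa_n}M_n(\kappa_n)+o_{\mathbb P}(1),\qquad \mathcal L_{\rm te}=\frac{M_n(\kappa_n)-\kappa_nM_n'(\kappa_n)}{1-\frac1n\operatorname{tr}\Sigma^2(\Sigma+\kappa_n)^{-2}}+o_{\mathbb P}(1).$$

*Proof.* Let $S=\mathbb E\xi\xi^\top$, and let $\hat S$ be its empirical version. Fix $t$ with $|t|$ small enough that $\Lambda=\lambda I_{N+1}+tS\succeq\frac\lambda2I_{N+1}$ for all $n$. Let $R=(\hat S+\Lambda)^{-1}$, and let $R_1$ be the same matrix with the first sample removed. Put
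$$\vartheta=\big(1+\tfrac1n\mathbb E\operatorname{tr}SR_1\big)^{-1}\in[c,1],\qquad \bar R=(\vartheta S+\Lambda)^{-1}.$$

Let $A$ be deterministic with bounded nuclear norm. The fourth-moment assumption bounds $\mathbb E(\xi^\top A'\xi)^2$ by a constant times the squared nuclear norm of $A'$. The Sherman–Morrison formula then gives $\mathbb E|\operatorname{tr}A(R-R_1)|^2=O(n^{-2})$. By the Efron–Stein inequality, $\operatorname{Var}(\operatorname{tr}AR)=O(1/n)$.

Taking $A=S/n$ and using the variance assumption, we find that $1+\xi_1^\top R_1\xi_1/n-1/\vartheta\to0$ in $L^2$. Since $R-\bar R=R(\vartheta S-\hat S)\bar R$,
$$\mathbb E\operatorname{tr}A(R-\bar R)=\vartheta\,\mathbb E\operatorname{tr}(ARS\bar R)-\mathbb E\frac{\xi_1^\top\bar RAR_1\xi_1}{1+\xi_1^\top R_1\xi_1/n}.$$
Both terms on the right equal $\vartheta\,\mathbb E\operatorname{tr}(AR_1S\bar R)+o(1)$. Hence $\operatorname{tr}A(R-\bar R)\to0$ in $L^2$.

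Take $A=S/n$ again, and replace $S$ by $\Sigma$ using eigenvalue interlacing. We obtain
$$\vartheta+\frac\vartheta n\operatorname{tr}\Sigma\big((\vartheta+t)\Sigma+\lambda\big)^{-1}=1+o(1).$$
The left side has derivative at least one in $\vartheta$. Thus $\vartheta=\vartheta_n(t)+o(1)$, where $\vartheta_n(t)$ is the exact root. Substitution and implicit differentiation give
$$\vartheta_n(0)=\frac\lambda{\kappa_n},\qquad 1+\vartheta_n'(0)=\Big(1-\frac1n\operatorname{tr}\Sigma^2(\Sigma+\kappa_n)^{-2}\Big)^{-1}.$$

Let $\Psi(t)$ be the minimum over $a$ of the ridge objective plus $t\,\mathbb E(\tilde y-a^\top f)^2$. The Schur complement formula gives $\Psi(t)=1/R_{N+1,N+1}-\lambda$. Applying the same formula to $\bar R$ shows that
$$\Psi(t)=\bar\Psi_n(t)+o_{\mathbb P}(1),\qquad \bar\Psi_n(t)=(\vartheta_n(t)+t)\,M_n\Big(\frac\lambda{\vartheta_n(t)+t}\Big).$$
Setting $t=0$ gives the training error. For small $t>0$, we have $\Psi(\pm t)\le\Psi(0)\pm t\mathcal L_{\rm te}$. The functions $\bar\Psi_n$ have uniformly bounded second derivatives near zero. Letting $n\to\infty$ and then $t\to0$ yields $\mathcal L_{\rm te}=\bar\Psi_n'(0)+o_{\mathbb P}(1)$, which is the stated formula. ∎

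**Step 1: reduction to bounded spikes.** For a diagonal matrix $E$ with entries in $(0,1]$, consider the features
$$f_E(x)=\sigma(W_0x)+UE^{-1}P_n(\theta).$$
Write $a=a_\perp+U(U^\top U)^{-1}Eb$, where $U^\top a_\perp=0$. Then
$$a^\top f_E(x)=a^\top\sigma(W_0x)+b^\top P_n(\theta).$$
The following bounds hold with probability tending to one, uniformly in $E$. In the variables $(a_\perp,b)$, the ridge objective and the test error are quadratic functions. Their coefficients are bounded in norm and $C$-Lipschitz in $E$.

The objective is also $c$-strongly convex in these variables. Indeed, $\|a_\perp\|\le\|a\|$, and (F4) and Appendix C give
$$\|b\|^2\le\frac Cn\|\mathbf Pb\|^2\le\frac Cn\sum_i\big(a^\top f_E(\tilde x_i)\big)^2+C\|a\|^2 .$$
Consequently the minimizer and both errors are Lipschitz functions of the coefficients.

By (7), the true features are $f_{D_n}+e$. By Theorem 3.1, the term $e$ changes the coefficients by $o_{\mathbb P}(1)$. Fix $\epsilon\in(0,1)$ and take $E=D+\epsilon(I_K-D)$. The errors of the network are then within $C\epsilon+o_{\mathbb P}(1)$ of those of $f_E$.

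**Step 2: the population problem.** Conditionally on the first stage, Lemma D.1 applies to $(f_E,\tilde y)$. To see this, note that $\sigma(W_0x)$ is sub-Gaussian. By the Gaussian Poincaré inequality, its quadratic forms with $\|A\|\le1$ have variance $O(n)$. The rest of $(f_E,\tilde y)$ has a norm with bounded fourth moment, so it changes these forms by $O(\sqrt n)$ in $L^2$.

Define
$$\Sigma_0=\mathbb E_x\sigma(W_0x)\sigma(W_0x)^\top,\qquad R_0=(\Sigma_0+\kappa)^{-1},$$
$$y_b=\tilde y-b^\top P_n(\theta),\qquad \pi_b=\mathbb E_{x,\tilde y}[\sigma(W_0x)\,y_b].$$
Minimizing first over $a$ subject to $U^\top a=Eb$ gives
$$M_n(\kappa)=\min_b\Big\{\mathbb Ey_b^2-\pi_b^\top R_0\pi_b+(Eb-U^\top R_0\pi_b)^\top(U^\top R_0U)^{-1}(Eb-U^\top R_0\pi_b)\Big\}.\tag{8}$$

**Step 3: the limit of $U^\top R_0U$.** By (F1), $\Sigma_0=\sum_mm!\,c_m^2(W_0W_0^\top)^{\circ m}$. The terms with $m\ge3$ together contribute off-diagonal entries $\prec n^{-3/2}$.

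For $m=2$, we use [EK10, Theorem 2.1] with the function $t\mapsto t^2$. It states that a matrix $\hat W$ with $N\asymp d$ independent $\mathsf N(0,I_d/d)$ rows satisfies
$$\big\|(\hat W\hat W^\top)^{\circ2}-I_N-\mathbf 1\mathbf 1^\top/d\big\|\to_P0 .$$
The row norms tend to one uniformly, so the same holds for $W_0$. Hence, in operator norm,
$$\Sigma_0=A_0+\chi\,\iota\iota^\top+o_{\mathbb P}(1),\qquad A_0=c_1^2W_0W_0^\top+c_{>1}^2I_N,\qquad \iota=\mathbf 1/\sqrt N .$$

The law of $W_0$ is invariant under sign changes of its rows. We may therefore replace $\iota$ by a normalized random sign vector in $\iota^\top(A_0+\kappa)^{-1}\iota$, which shows that this quantity tends to $g$. By the Sherman–Morrison formula, $\iota^\top R_0\iota\to_Pg/(1+\chi g)$. Also $\frac1N\operatorname{tr}R_0\to_Pg$.

The rows of $\sqrt NU$ are i.i.d. and independent of $W_0$. They have mean $\bar v$, covariance $I_K-\bar v\bar v^\top$ and finite fourth moments. Chebyshev's inequality gives
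$$U^\top R_0U\to_P\ g\,(I_K-\bar v\bar v^\top)+\frac g{1+\chi g}\,\bar v\bar v^\top=\Gamma .$$

**Step 4: the terms involving $\pi_b$.** Fix $b$. Let $P$ project onto the column span of $(B_\star,B)$. This projection has bounded rank and is independent of $(W_0,U)$. Apart from independent noise, $y_b$ is a function of $Px$.

By (F1), the conditional expectation of $\sigma(w_j^{0\top}x)-c_1w_j^{0\top}x$ given $Px$ has norm at most $C\|Pw_j^0\|^2\prec1/n$. Therefore, in Euclidean norm,
$$\pi_b=c_1W_0\,\mathbb E[xy_b]+o_{\mathbb P}(1),\qquad \mathbb E[xy_b]=B_\star\mathbb E[zh(z)]-B\,\mathbb E\big[\nabla(b^\top P_n)(\theta)\big].$$
The vector $\mathbb E[xy_b]$ is independent of $(W_0,U)$. Multiplying $W_0$ on the right by an orthogonal matrix preserves its law and leaves $R_0$ unchanged. We may thus treat the direction of $\mathbb E[xy_b]$ as uniformly random. It follows that $U^\top R_0\pi_b\to_P0$ and
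$$\pi_b^\top R_0\pi_b=\frac{c_1^2}d\operatorname{tr}(W_0^\top R_0W_0)\,\|\mathbb E[xy_b]\|^2+o_{\mathbb P}(1)=(1-\zeta)\,\|\mathbb E[xy_b]\|^2+o_{\mathbb P}(1).$$
Both $\mathbb Ey_b^2$ and $\|\mathbb E[xy_b]\|^2$ are continuous in the covariance of $(z,\theta)$ and in the coefficients of $P_n$. Hence
$$\mathbb Ey_b^2-\pi_b^\top R_0\pi_b\to_PQ_\kappa\Big(\tilde y-\sum_lb_l\mathcal Tp_l\Big).$$

**Step 5: conclusion.** The quadratic function of $b$ in (8) converges to the one in (5), with $E$ in place of $D$. The limiting Hessian is positive definite, because $\zeta>0$ and the $\mathcal Tp_l$ are linearly independent. So $M_n(\kappa)\to_PM_E(\kappa)$, the corresponding minimum.

Each $M_n$ is concave and $M_E$ is smooth. Hence both $M_n$ and $M_n'$ converge locally uniformly in probability.

The second moment matrix $\Sigma$ of $f_E$ differs from $\Sigma_0$ by a matrix of bounded rank. Thus $\kappa_n\to_P\kappa(\lambda)$, and
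$$1-\frac1n\operatorname{tr}\Sigma^2(\Sigma+\kappa_n)^{-2}\to_P1-\frac\phi\psi\int\frac{t^2\rho(dt)}{(t+\kappa)^2}=\frac1{\kappa'(\lambda)} .$$
Lemma D.1 now gives the claimed limits for $f_E$, with $M_E$ in place of $M$. The Hessian remains positive definite at $\epsilon=0$, so $M_E\to M$ and $M_E'\to M'$ as $\epsilon\to0$. Step 1 completes the proof. ∎

## Appendix E: Proof of Theorem 4.3

For generic $\alpha$ we have $D=0$, and $L(\alpha)$ is given by (3).

**Sufficiency.** If the initial ideal is fixed, then $L(\alpha)$ increases with $\alpha$. By Gaussian integration by parts,
$$\Pi_1\mathcal T\theta^k=\sum_s\mathbb E[\mathcal T\partial_s\theta^k]\,\theta_s .$$
Only indices with $k_s>0$ contribute. Divisors of standard monomials are standard, so these $\theta_s=\mathcal T\theta_s$ are learned whenever $\theta^k\in L(\alpha)$. The learned space is therefore invariant under $\Pi_1$. Corollary 4.2 shows that the limiting test error is nonincreasing.

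**Necessity.** Suppose that two generic weights $\omega,\omega'$ have different initial ideals. After exchanging them if needed, some $u^k$ with $k\ne0$ is standard for $\omega$ and not for $\omega'$.

Multiplying a weight by a small positive rational preserves both genericity and the initial ideal. We may therefore assume that $\omega\cdot k<1$ and $\omega'\le\omega$. Then $\alpha\le\alpha'$, and $q=\mathcal T\theta^k$ lies in $\mathcal TL(\alpha)$ but not in $\mathcal TL(\alpha')$.

Let $\mathcal Q$ be the space of all polynomials in $\theta$ of degree at most $1/\min_s\omega'_s$. It contains both learned spaces and is invariant under $\Pi_1$. For $p\in\mathcal Q$ with top-degree part $p_{\rm top}$, the polynomial $\mathbb E[p(\theta)\mid z]$ has top-degree part $p_{\rm top}(c_1C_\star^\top z)$. Since $C_\star$ has rank $r$, the map $p\mapsto\mathbb E[p(\theta)\mid z]$ is injective.

Its adjoint, the orthogonal projection onto $\mathcal Q$, therefore maps the polynomials in $z$ onto $\mathcal Q$. Choose a polynomial target $h$ whose projection is $q$. Then $\tilde y=q+y_\perp$ with $y_\perp\perp\mathcal Q$, and
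$$Q_\kappa(\tilde y-p)=Q_\kappa(y_\perp)+Q_\kappa(q-p)\qquad\text{for all }p\in\mathcal Q .$$

The form $\tilde Q_\kappa=Q_\kappa-\kappa\,\partial_\kappa Q_\kappa$ is positive definite, because $\zeta-\kappa\zeta'>0$. By Theorem 4.1 and the envelope theorem, the limiting test error is
$$\kappa'(\lambda)\big[\tilde Q_\kappa(y_\perp)+\tilde Q_\kappa(q-p^*)\big],$$
where $p^*$ minimizes $Q_\kappa(q-p)$ over the learned space. At $\alpha$ we have $p^*=q$, whereas at $\alpha'$ we have $p^*\ne q$. The error is strictly larger at $\alpha'$.

**The particular cases.** For $r=1$, all weights order the monomials in the same way.

For the sphere, $\operatorname{in}_\omega I=u_s^2\cdot(u_1,\dots,u_r)$, where $s$ maximizes $\omega_s$. This ideal depends on $\omega$ when $r\ge2$.

Now let the entries be i.i.d. with support $\mathcal A$. If $\mathcal A$ is infinite, then $I=0$. Otherwise, put $m=|\mathcal A|$ and $\pi(t)=\prod_{a\in\mathcal A}(t-a)$. The vanishing ideal $I'$ of $\mathcal A^r$ contains every $\pi(u_s)$ and has codimension $m^r$. For every generic weight, its standard monomials are therefore exactly the $u^k$ with all $k_s<m$. If $0\in\mathcal A$, then $I=I'$, and the initial ideal is fixed.

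If $0\notin\mathcal A$, then $I$ has codimension one in $I'$, so it has exactly one more standard monomial. Let $s$ minimize $\omega_s$. Then $u_s^m$ is the lightest monomial in $\operatorname{in}_\omega I'$. The only elements of $I'$ with this leading monomial are thus the nonzero scalar multiples of $\pi(u_s)$, and these do not vanish at the origin. Hence the additional standard monomial is $u_s^m$, which depends on $\omega$ when $r\ge2$. ∎
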